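# A comparison proof of the bias bound for resample-smoothed Voronoi intensity estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Voronoi estimator reads off the intensity of a point process from the sizes of its Voronoi cells. Moradi et al. (2018) smoothed it by repeated thinning and bounded the resulting bias for inhomogeneous Poisson processes. We give a simpler proof of their bound, based on the observation that the mean of the estimator always lies between the infimum and the supremum of the intensity function. For bounded intensities, this also removes their moment condition. The original statement needs two repairs, one at the zero of its logarithm and one for unbounded intensities, and we justify both by counterexamples.

## 1 Introduction

When a point pattern appears inhomogeneous, its intensity function is usually the first thing to be estimated. Kernel estimators require a bandwidth. The Voronoi estimator (Ord, 1978) lets the data set the local scale instead, at the price of a large variance. To reduce that variance, Moradi et al. (2018) averaged it over $m$ independent thinnings with retention probability $p$, obtaining an estimator $\widehat\rho^V_{p,m}$.

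These estimators are unbiased for stationary processes, but less is known when the intensity $\rho$ varies. Barr and Schoenberg (2010) studied approximate unbiasedness for planar Poisson processes. Devroye et al. (2015) and Gibbs and Chen (2018) found limit laws for cell sizes under independent sampling, though such laws do not by themselves control the mean of a reciprocal size.

The only explicit rate known to us is the main bias theorem of Moradi et al. (2018, Theorem 2). It concerns a Poisson process $X$ on $\mathbb R^d$ whose intensity satisfies a Lipschitz condition at $u$. Writing $C_v(X)$ for the cell containing $v$, it assumes that

$$M_*:=\sup_{v\in\mathbb R^d}\mathbb E\big[|C_v(X)|^{-\kappa}\big]^{1/\kappa}<\infty \tag{1}$$

for some $\kappa\ge 1+1/d$. Its conclusion is

$$\big|\rho(u)-\mathbb E[\widehat\rho^V_{p,m}(u)]\big|\le C\,p^{-1}(p\rho(u))^{-1/d}\log(p\rho(u))^{2/d}, \tag{2}$$

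where $C$ depends on the intensity. The proof couples $X$ with a homogeneous process, for which Palm theory gives unbiasedness. It then estimates the probability that the two processes differ near $u$, and balances this against (1) through Hölder's inequality.

Our approach is to leave the process unchanged near $u$. Seen from the nucleus of the cell containing $u$, raising the intensity adds competing points and shrinks the ball that is known to be empty. Both effects make the cell smaller, and so the mean of the estimator is trapped between the extreme values of $\rho$. It only remains to note that the cell is unlikely to depend on distant points.

Section 2 fixes the notation, Section 3 states the results and relates them to (2), and Section 4 compares the two arguments. Proofs are collected in the Appendix, where Sections A.1.1 and A.1.2 contain the whole proof of the bias bound.

## 2 Preliminaries

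We write $|\cdot|$ for Lebesgue measure on $\mathbb R^d$, $d\ge1$, and $B(u,r)$ for an open ball. We abbreviate $\mathbb E[Z\mathbf 1_A]$ to $\mathbb E[Z;A]$.

### 2.1 Poisson processes and independent thinning

Throughout, $X$ is a Poisson process with locally integrable intensity function $\rho$. Its independent $p$-thinning $X_p$ is Poisson with intensity $p\rho$. More generally, two Poisson processes with ordered intensities can be realised with one contained in the other.

The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that, for measurable $f\ge0$,

$$\mathbb E\sum_{x\in X}f(x,X\setminus\{x\})=\int\mathbb E[f(x,X)]\,\rho(x)\,\mathrm dx .$$

Together with independence on disjoint sets, it gives the usual description of the point $x\in X$ nearest to a location $u$. This point has the possibly defective density $\rho(x)\exp(-\int_{B(u,\|x-u\|)}\rho)$. Given $x$, the other points form a Poisson process with intensity $\rho$ on the complement of $B(u,\|x-u\|)$.

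### 2.2 Voronoi tessellations

The Voronoi cell of a point of a pattern, its nucleus, is the convex set of locations to which no other point of the pattern is strictly closer. Put $B_w=B(w,\|w\|)$. If the origin is added to a pattern $\mathbf y$, its cell is

$$V(\mathbf y)=\{w:\mathbf y\cap B_w=\emptyset\}. \tag{3}$$

This cell shrinks when $\mathbf y$ grows. Note also that $B_{tw}\subseteq B_w$ for $0\le t\le1$.

### 2.3 Intensity estimation

The Voronoi estimator is $F_u(X)=1/|C_u(X)|$, taken to be $0$ if $X$ is empty or the cell has infinite volume. The resample-smoothed estimator $\widehat\rho^V_{p,m}(u)$ is the average of $F_u(X_p)/p$ over $m$ thinnings. Hence

$$\mathbb E[\widehat\rho^V_{p,m}(u)]=p^{-1}\,\mathbb E[F_u(X_p)]. \tag{4}$$

## 3 Theoretical properties

### 3.1 Bias

We begin with the comparison, which requires no regularity of $\rho$.

**Lemma 1.** *If $a\le\rho\le b$ on $\mathbb R^d$, where $0\le a\le b<\infty$, then $a\le\mathbb E[F_u(X)]\le b$ for every $u$.*

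Now assume the Lipschitz condition of Moradi et al. (2018): for some $\mu,\delta>0$, which may depend on $u$,

$$|\rho(v)-\rho(u)|\le\mu\varepsilon\qquad\text{for } v\in B(u,\varepsilon),\quad 0<\varepsilon\le\delta. \tag{5}$$

Write $\lambda=p\rho(u)$, which we take to be positive, and $L=\max(1,\log\lambda)$.

**Theorem 1.** *Let $p\in(0,1]$ and $m\ge1$, and let (5) hold at $u$. Assume one of the following:*

- *(A) $M:=p\sup\rho<\infty$, in which case put $\theta=1$;*
- *(B) $M:=\mathbb E[|C_u(X_p)|^{-\kappa}]^{1/\kappa}<\infty$ for some $\kappa>1$, in which case put $\theta=1-1/\kappa$.*

*Then, with $C_0$ depending only on $d,\theta,\mu,\delta$,*

$$\big|\rho(u)-\mathbb E[\widehat\rho^V_{p,m}(u)]\big|\le C\,p^{-1}\lambda^{-1/d}L^{2/d},\qquad C=C_0\Big(1+\frac M{1+\lambda}\Big). \tag{6}$$

For $\lambda\ge \mathrm e$, this is exactly (2). If $p,\theta,\mu,\delta$ are fixed and $M=O(\lambda)$, then $C$ stays bounded and the bias tends to $0$ as the intensity grows.

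The next result starts from the original moment condition.

**Corollary 1.** *Suppose that (1) holds for some $\kappa>1$, and that (5) holds at every point with the same $\mu$ and $\delta$. Then the inequality in (6) holds for all $u$, $p$ and $m$, with a single constant $C$ depending only on $d,\kappa,\mu,\delta,M_*$.*

### 3.2 Relation to the original statement

When $\mu$ and $\delta$ vary with $u$, Theorem 1 still covers every bounded intensity, with a constant independent of $p$ and $m$. Under (1), it also covers every intensity when $p=1$.

We therefore depart from the original statement in just two ways. First, the logarithm is cut off below at $1$. Second, when $p<1$ and $\rho$ is neither bounded nor uniformly Lipschitz, the moment condition is placed on $X_p$ rather than on $X$. The statement is false if either repair is omitted.

**Proposition 1.**

*(a) For $d=1$, there is a bounded Lipschitz intensity with $\rho(0)=1$ which satisfies (1) with $\kappa=2$, but for which $\mathbb E[F_0(X)]<1$. Thus (2) fails at $p=1$.*

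*(b) For $d=3$, there is a $p_0>0$ with the following property. For every $\beta\ge1$, some smooth intensity with $\rho(0)=\beta$ satisfies (1) with $\kappa=4/3$, but has $\mathbb E[\widehat\rho^V_{p,m}(0)]=\infty$ for all $p<p_0$.*

**Remark 1.** The original proof also uses the moment in (B). It obtains it from (1) through the inequality $\mathbb E|C_u(X_p)|^{-\kappa}\le\mathbb E|C_u(X)|^{-\kappa}$, which fails in general by part (b). Thinning enlarges the cell of each surviving point, but it may transfer $u$ to a different and smaller cell.

## 4 Discussion and future work

Lemma 1 absorbs the variation of $\rho$ near $u$ in a single inequality. As a result, we need no coupling of the points near $u$, no estimate of the probability that such a coupling fails, no matching of $\kappa$ to the dimension, and no separate stationary theorem. For bounded intensities, Hölder's inequality and the moment condition disappear as well.

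The covering by finitely many balls, the choice of radius and the use of Hölder's inequality in case (B) are taken from Moradi et al. (2018). The ingredients of Lemma 1 are also familiar. Nested tangent balls appear in Gibbs and Chen (2018), and sandwiched Poisson processes in Pianoforte and Schulte (2021). The closing Fubini computation is the classical unbiasedness argument; see Van Lieshout (2009, Theorem 5) for its Delaunay version. We are not aware of an earlier statement of the lemma itself.

We leave open whether (1) with a larger $\kappa$ suffices for all locally Lipschitz intensities, and whether the logarithm can be dropped while keeping a constant of the form in (6).

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Lemma 1

We may assume $b>0$, and the lower bound needs proof only if $a>0$. For $c>0$, let $Y_c$ be a homogeneous Poisson process with intensity $c$, and put

$$h_c(\|w\|)=\mathbb E\big[1/|V(Y_c\setminus B_w)|\big],\qquad h_c(\infty)=0.$$

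This is well defined by isotropy. It is non-increasing because the balls $B_w$ are nested along rays.

Let $R$ and $R_c$ be the distances from $u$ to $X$ and to $Y_c$. Condition on the point $x\in X$ nearest to $u$, and move the origin to $x$. The other points then form a Poisson process outside $B_{u-x}$, with intensity between $a$ and $b$. Since adding points shrinks $V$,

$$\mathbb E[h_a(R)]\le\mathbb E[F_u(X)]\le\mathbb E[h_b(R)].$$

As $\mathbb P(R>t)=\exp(-\int_{B(u,t)}\rho)$, we have $R_b\le R\le R_a$ stochastically. Hence

$$\mathbb E[h_a(R_a)]\le\mathbb E[F_u(X)]\le\mathbb E[h_b(R_b)].$$

Finally, (3) gives $\mathbb P(w\in V(Y_c))=\mathrm e^{-c|B_w|}$, which is integrable, so $0<|V(Y_c)|<\infty$ almost surely. By independence on disjoint sets and Fubini's theorem,

$$\mathbb E[h_c(R_c)]=\int c\,\mathrm e^{-c|B_w|}\,h_c(\|w\|)\,\mathrm dw=c\int\mathbb E\left[\frac{\mathbf 1\{w\in V(Y_c)\}}{|V(Y_c)|}\right]\mathrm dw=c.\qquad\square$$

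#### A.1.2 Proof of Theorem 1

Write $Y=X_p$ and $\Delta=|\mathbb E[F_u(Y)]-\lambda|$. By (4), the absolute bias is $\Delta/p$. For every bounded Borel set $Q$,

$$\mathbb E[F_u(Y);\,Y\cap Q=\emptyset]\le M\,\mathbb P(Y\cap Q=\emptyset)^\theta. \tag{7}$$

In case (A) this is Lemma 1, since conditioning on $Y\cap Q=\emptyset$ just sets the intensity to zero on $Q$. In case (B) it is Hölder's inequality.

If $\lambda<1$, then $Q=\emptyset$ gives $\Delta\le1+M$, which implies (6). So let $\lambda\ge1$, and take $0<\varepsilon\le\delta$ with $p\mu\varepsilon\le\lambda/2$.

Let $Y'$ equal $Y$ on $B(u,\varepsilon)$ and be an independent Poisson process of intensity $\lambda$ elsewhere. Its intensity is everywhere within $p\mu\varepsilon$ of $\lambda$. By Lemma 1,

$$|\mathbb E[F_u(Y')]-\lambda|\le p\mu\varepsilon,$$

and (7) holds for $Y'$ with $2\lambda$ in place of $M$.

Put $s=\varepsilon/6$, and let $D$ be the closed ball of radius $4s$ about $u$. A maximal $s$-separated subset of $D$ has at most $9^d$ points, and the open balls $Q_j$ of radius $s$ about these points cover $D$.

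Suppose that every $Q_j$ meets $Y$. Then each location in $D$ has its nearest points at distance less than $2s$, hence inside $B(u,\varepsilon)$. Thus $Y$ and $Y'$ tessellate $D$ identically. Moreover, the nucleus nearest to $u$ is more than $2s$ away from $\partial D$, so its cell misses $\partial D$ and, being convex, lies in $D$. Therefore $F_u(Y)=F_u(Y')$.

Each $Q_j$ is empty with probability at most $\exp(-c_d\lambda\varepsilon^d)$, where $c_d=|B(0,1/6)|/2$. Summing (7) over $j$, for both processes, gives

$$\Delta\le p\mu\varepsilon+9^d(M+2\lambda)\exp(-\theta c_d\lambda\varepsilon^d).$$

Choose $\varepsilon=\min\{\delta,1/(2\mu)\}\,(L^2/\lambda)^{1/d}$, which is admissible because $L^2\le\lambda$. The first term is then at most $\lambda^{-1/d}L^{2/d}$. The exponential becomes $\mathrm e^{-cL^2}\le C'\lambda^{-2}$, with $c,C'>0$ depending only on $d,\theta,\mu,\delta$. This proves (6). $\square$

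#### A.1.3 Proof of Corollary 1

Apply case (B) with $p=1$ at any $v$ where $\rho(v)\ge1$. Since $\mathbb E[F_v(X)]\le M_*$ and $L^2\le\lambda$, we obtain $\rho(v)\le M_*+C_0(1+M_*)$. Hence $\rho$ is bounded, and case (A) applies for all $u$ and $p$. $\square$

### A.2 Counterexamples

Nothing in Section A.1 depends on this section.

#### A.2.1 Proof of Proposition 1(a)

Take $\rho(v)=\max(0,1-|v|)$. Repeating Section A.1.1 with $|V|^{-2}$ in place of $|V|^{-1}$ gives

$$\mathbb E[F_v(X)^2]\le\mathbb E[1/|V(Y_1)|]=2,$$

since $|V(Y_1)|$ is the average of two independent standard exponential variables. So (1) holds.

Now couple the distances so that $R\ge R_1$. We have $R=\infty$ with positive probability, while $h_1(R_1)>0$. Hence $\mathbb E[F_0(X)]\le\mathbb E[h_1(R)]<\mathbb E[h_1(R_1)]=1$. $\square$

#### A.2.2 Proof of Proposition 1(b)

Three close points on a distant circle create a very thin cell pointing at the origin. A background process usually cuts this cell off before it reaches the origin, but it does so less reliably after thinning. Below, $c$ and $C$ denote positive absolute constants.

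**Construction.** For $k\ge1$, let $\Gamma_k\subset\mathbb R^3$ be the horizontal circle of radius $r_k=100^k$ about the origin. Put

$$N_k=\lceil\exp(\gamma\beta r_k^3)\rceil,\qquad \ell_k=N_k^{-11/5},$$

where $\gamma>0$ is a small absolute constant. Let $f_k\le2/(N_k\ell_k)$ be a smooth density for the polar angle which gives mass $1/N_k$ to each of $N_k$ equally spaced arcs of angle $\ell_k$. Any arc of angle $t$ then has mass at most $Ct^{5/11}$. Indeed, its mass is at most $2t/(N_k\ell_k)$ if $t\le\ell_k$, and at most $t/(2\pi)+2/N_k$ otherwise.

Let $\rho_k$ be the density of a point of $\Gamma_k$ with angle drawn from $f_k$, displaced by $\eta_k\xi$ in the plane normal to the circle. Here $\xi$ is independent of the angle and has a smooth density supported in the unit disc. The number $\eta_k\in(0,1]$ will be chosen small.

Let $\rho_0$ be smooth with values in $[0,\beta]$, equal to $0$ within distance $2$ of the circles and to $\beta$ beyond distance $3$. Set $\rho=\sum_{k\ge0}\rho_k$. Then $X$ is a union of independent Poisson processes $X^k$ with intensities $\rho_k$, whose supports are at least $1$ apart.

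Fix $w\in\mathbb R^3$ and write $F=F_w(X)$. Let $x$ be the point of $X$ nearest to $w$, put $R=\|x-w\|$, and let $A_k=\{x\in X^k\}$. Steps 1–3 bound $\mathbb E[F^{4/3}]$ uniformly in $w$.

**Step 1: a crude bound.** Put $K_0=\beta$, and $K_k=N_k^2$ for $k\ge1$. Every ball of radius $t\le1$ has $\rho_k$-mass at most $CK_kt$. We claim that, for any choice of the $\eta_j$,

$$\mathbb E[F^{7/5};A_k]\le CK_k^5. \tag{8}$$

Move the origin to $x$. List the other points as $y_1,y_2,\dots$ by increasing norm, and put $D_i=\min(1,\|y_i\|)$. Choose orthonormal coordinates with $y_2$ on the first axis and $y_3$ in the plane of the first two axes.

The box $\{z:|z_i|\le D_{i+1}/4,\ i=1,2,3\}$ satisfies $\langle z,y_j\rangle\le\|y_j\|^2/2$ for all $j\ge2$. So the cell contains the half of this box on which $\langle z,y_1\rangle\le0$. By central symmetry, every planar projection of that half has area at least $cD_2D_3$. The cell also contains a segment of length $R$. A convex body has volume at least one third of the length of a chord times the area of its projection along that chord. Hence

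$$1/F\ge cD_2D_3\max(D_4,R)\ge cD_2D_3(D_4R)^{1/2}.$$

Given $x\in X^k$, we may couple so that $D_i\ge\tau_i/(CK_k)$, where $\tau_i=\min(1,T_i)$ and the $T_i$ are unit-rate Poisson arrival times. Integration against their density $\mathrm e^{-t_4}$ on $0<t_1<\dots<t_4$ shows that $\mathbb E[(\tau_2\tau_3\tau_4^{1/2})^{-7/5}]<\infty$. Also $\mathbb P(R<t,A_k)\le CK_kt$ for $t\le1$, so $\mathbb E[R^{-7/10};A_k]\le CK_k$. This proves (8), which in particular bounds $\mathbb E[F^{4/3};A_0]$.

**Step 2: circles far from $w$.** The closed $r_k/2$-neighbourhoods $U_k$ of the circles are disjoint. If $w\notin U_k$, then $A_k$ forces $B(w,r_k/2-1)$ to be empty. Since $\rho_0=\beta$ outside a slab of thickness $6$, this has probability at most $\exp(-c\beta r_k^3)$. By (8) and Hölder's inequality,

$$\mathbb E[F^{4/3};A_k]\le CN_k^{10}\exp(-c\beta r_k^3/21).$$

Fix $\gamma$ small enough that these bounds are summable in $k$.

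**Step 3: the circle near $w$, if any.** For $y\in X^k$, let $W_y$ be its cell in the tessellation of $X^k$ alone. Let $S_y$ be the open arc of polar angles between its two angular neighbours, and let $\alpha_y$ be the angle of this arc. If $X^k$ has fewer than three points, take $S_y$ to be the whole circle.

Let $\eta_k\to0$, keeping the angles and the variables $\xi$ fixed. With at least two points, $W_y$ converges to a wedge of opening $\alpha_y/2$ about the vertical axis, with angles inside $S_y$. Since $X^k$ is finite and $U_k$ is compact and avoids the axis, the following event $G_k$ has probability tending to $1$:

> For all $y\in X^k$, we have $|W_y\cap B(y,1/2)|\ge c\alpha_y$, and all points of $W_y\cap U_k$ have polar angle in $S_y$.

Choose $\eta_k$ so small that $N_k^{10}\,\mathbb P(G_k^c)^{1/21}\le1$. Then (8) gives $\mathbb E[F^{4/3};A_k\setminus G_k]\le C$.

Now let $w\in U_k$. On $A_k\cap G_k$ we have $F\le C/\alpha_x$, because the other processes do not affect the cell within $B(x,1/2)$. Moreover, if $\alpha_x<t\le2\pi$, then three points of $X^k$ have angles within $t$ of the angle of $w$. This has probability at most $Ct^{15/11}$. As $15/11>4/3$, we get $\mathbb E[F^{4/3};A_k\cap G_k]\le C$. Thus (1) holds with $\kappa=4/3$.

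**Step 4: thinning.** With probability $\mathrm e^{-p}p^3/(6N_k^2)$, the process $X_p^k$ consists of exactly three points, all in one of the $N_k$ arcs. Condition on this event, noting that the conditional law does not depend on $p$.

The middle point $y$ is the nearest of the three to the origin with probability $1/3$, since the distances are independent of the angles. As $\eta_k\to0$, its cell $W_y$ among the three points converges to a wedge of opening at most $\ell_k$. After decreasing $\eta_k$, we therefore have $|W_y\cap B(y,10r_k)|\le C\ell_kr_k^3$ with probability at least $5/6$. Both events occur with probability at least $1/6$.

Independently, the other thinned processes miss $B(0,r_k+1)$ with probability at least $\exp(-5p\beta r_k^3)$. In that case $y$ is the nucleus of $C_0(X_p)$.

Finally, cover the sphere of radius $10r_k$ about $y$ by a fixed number of open balls of radius $5r_k$. For large $k$, with conditional probability at least $1/2$, all of these contain points of $X_p^0$ outside $B(0,r_k+1)$. Then $C_0(X_p)\subseteq W_y\cap B(y,10r_k)$. Hence, for all large $k$,

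$$\mathbb E[F_0(X_p)]\ge\frac{c\,p^3\exp(-5p\beta r_k^3)}{N_k^2\,\ell_k\,r_k^3}\ge c\,p^3r_k^{-3}\exp\big((\gamma/5-5p)\beta r_k^3\big).$$

The right-hand side tends to infinity when $p<p_0:=\gamma/25$. $\square$
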